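# Incumbents and Challengers: A Direct Proof of the Index Rule

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

This paper gives a short proof of the main result of Banks and Sundaram (1990). In their model a ***principal*** employs one ***agent*** per period, over an infinite horizon with geometric discounting. There are infinitely many agents, whose unobserved types are drawn independently from a known distribution on a finite set, and rewards are bounded. The result is that the principal does best to keep the ***incumbent*** as long as the incumbent's Gittins index is at least that of an untried ***challenger***, and never to recall anyone. This is their Theorem 3, together with Theorem 0 (recall has no value) and Theorem 1 (an optimal policy exists), on which it rests.

The original proof has three parts. Recall is eliminated by approximating the model with finite-armed bandits and invoking the index theorem of Gittins and Jones (1974). The problem without recall is then solved by dynamic programming. Finally, a six-step argument identifies its solution with the index rule.

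Other work shortens these parts separately. The third is essentially the restart formula of Katehakis and Veinott (1987). The index theorem has short proofs by Weber (1992), who uses declining charges, a bound on the profit from interrupted play, and a rearrangement, and by Tsitsiklis (1994), who uses induction on a finite state space. The index theorem followed by truncation is still the route taken by Katehakis, Ross, and Zhao (2026, Section 3) for a discounted bandit with infinitely many arms.[1]

We replace all three parts by one identity. It expresses the worth of *any* strategy as a constant minus two nonnegative losses. One loss comes from employing an agent whose index is below a challenger's, and the other from leaving idle an agent whose index is above it. The index rule incurs neither. The proof uses only the contraction principle and a telescoping sum. It needs no index theorem, finite-armed approximation, stopping times, rearrangement, or prior solution of the problem without recall. It also identifies every optimal strategy.

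The ingredients have precedents. Charging for each play is Weber's (1992) device, though our charge never changes. Bounding a bandit's value by a sum of one-armed values goes back at least to Tsitsiklis (1986) and to the Lagrangian relaxation of Whittle (1988). The closest argument is in Katehakis, Ross, and Zhao (2026, Lemma 8 and Theorem 3). For an undiscounted search problem with two types, they first solve the problem without recall and then use an additive upper bound to show that recall does not help. Our contribution is to calibrate such a bound directly by the challenger's index and compute its slack exactly. Existence, no recall, and the index rule then follow together, for any finite number of types.

Section 2 describes the model and proves one lemma about the index. Section 3 proves the main theorem. Section 4 deduces the other two theorems of Banks and Sundaram on this model: the value is convex, and with two types the optimal policy is myopic. Section 5 discusses the scope of the argument.

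---

[1] Banks and Sundaram (1992a) determine when the index theorem extends to countably many arms. Bergemann and Välimäki (2001) treat ex ante identical arms of which several are played at once. We cite these two papers for their results and have not compared their proofs with ours line by line.

## 2. The model

### 2.1 Agents, beliefs, and strategies

The agents are $1,2,\ldots$, and their types are independent elements of $\Omega=\{\omega_1,\ldots,\omega_K\}$, where $K\ge2$. Each time an agent of type $\omega_k$ is employed, he yields an independent reward with density $f_k$ on a bounded interval and mean $R_k$, where $R_1>\cdots>R_K$.

Let $S$ be the set of probability distributions on $\Omega$. For $p\in S$, the expected reward, the reward density, and the posterior after a reward $r$ are

$$R(p)=\sum_k p_kR_k,\qquad f^p(r)=\sum_k p_kf_k(r),\qquad \beta_k(p,r)=\frac{p_kf_k(r)}{f^p(r)}.$$

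We set $\beta(p,r)=p$ when $f^p(r)=0$.

Agent 1 is the initial incumbent, and the prior on his type is an arbitrary $p\in S$. Every other agent has the known prior $\pi$, with all $\pi_k>0$. The case $p=\pi$ is the problem in which nobody has yet been tried.

A ***strategy*** $\sigma$ chooses an agent $i_t$ at each date $t=0,1,\ldots$, as a measurable and possibly randomized function of the past. Recall is allowed. Let $p^t(j)$ be the belief about agent $j$ at the start of date $t$. Given the past and the choice $i_t$, the reward $r^t$ has density $f^q$, where $q=p^t(i_t)$. The belief about $i_t$ then becomes $\beta(q,r^t)$, and by independence all other beliefs stay fixed. For a discount factor $\delta\in(0,1)$, the ***worth*** of $\sigma$ and the ***value*** are

$$J(\sigma;p)=E\sum_{t\ge0}\delta^tr^t,\qquad V(p)=\sup_\sigma J(\sigma;p).$$

A ***stationary policy*** is a Borel map $\alpha:S\to\{0,1\}$, applied at each date to the belief about the incumbent. The value 1 retains him. The value 0 dismisses him for good and employs the next untried agent, who becomes the incumbent.

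### 2.2 The indifference reward

For a bounded Borel function $w$ on $S$, write

$$Hw(p)=\int w(\beta(p,r))f^p(r)\,dr.$$

Being an expectation, $H$ is linear, preserves constants, and does not increase the supremum norm. Hence for each $m\in\mathbb R$ the map $w\mapsto\max\{m,R+\delta Hw\}$ is a contraction. Its fixed point $W(\cdot\,;m)$ satisfies[2]

$$W(p;m)=\max\{m,C(p;m)\},\qquad\text{where } C(\cdot\,;m)=R+\delta HW(\cdot\,;m).\tag{1}$$

This is the equation of Whittle's (1980) retirement problem, in which the principal may continue with a single agent or stop and collect $m$. As in Banks and Sundaram, the ***index*** of $p$ is

$$m(p)=\inf\{m:W(p;m)=m\}.$$

Below, two numbers have the *same sign* if both are positive, both are zero, or both are negative.

**Lemma.** *For all $p$ and $m$, the numbers $C(p;m)-m$ and $m(p)-m$ have the same sign.*

**Proof.** Let $D=\|W(\cdot\,;m)-W(\cdot\,;m')\|$. By (1), $D\le\max\{|m-m'|,\delta D\}$, so $D\le|m-m'|$. Therefore

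$$|C(p;m)-C(p;m')|\le\delta|m-m'|.$$

Thus $C(p;m)-m$ is continuous in $m$ and decreases at rate at least $1-\delta$. It has a unique zero $z$, and it has the sign of $z-m$. By (1), $W(p;m)=m$ exactly when $m\ge z$. Hence $z=m(p)$. QED

---

[2] The function $W(\cdot\,;m)$ is continuous, because $H$ preserves continuity. Indeed, for continuous $w$ the integrand defining $Hw$ is continuous in $p$ and dominated by $\|w\|\sum_kf_k$. So $W$ agrees with the fixed point that Banks and Sundaram obtain among continuous functions.

## 3. A characterization of the optimal strategies

**Theorem 1.** *In the model of Section 2, the following hold.*

*i) For every $p\in S$, $V(p)=W(p;m(\pi))$. In particular, $V(\pi)=m(\pi)$.*

*ii) A strategy is optimal from $p$ if and only if, almost surely, at every date $t$,*

$$m(p^t(i_t))\ \ge\ m(\pi)\ \ge\ m(p^t(j))\qquad\text{for all } j\ne i_t.\tag{2}$$

*iii) A stationary policy is optimal among all strategies, from every initial belief, if and only if it retains the incumbent at every $p$ with $m(p)>m(\pi)$ and dismisses him at every $p$ with $m(p)<m(\pi)$. In particular, the policy*

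$$\alpha^*(p)=1\iff m(p)\ge m(\pi)$$

*is optimal, and it never recalls an agent.*

**Proof.** Put

$$v=m(\pi),\qquad g=(1-\delta)v,\qquad A(q)=C(q;v)-v,$$

and write $A^+=\max\{A,0\}$ and $A^-=\max\{-A,0\}$. By the Lemma, $A(q)$ has the sign of $m(q)-m(\pi)$. In particular, $A(\pi)=0$ and $\alpha^*$ is Borel. By (1), $W(\cdot\,;v)=v+A^+$, and substituting this into the definition of $C$ gives

$$A=R-g+\delta HA^+.\tag{3}$$

*Step 1. The worth of an arbitrary strategy.* Fix $\sigma$ and $p$, and define

$$\Phi_t=\sum_jA^+(p^t(j)),\qquad L_t=A^-(p^t(i_t))+(1-\delta)\sum_{j\ne i_t}A^+(p^t(j)).$$

At date $t$, at most $t+1$ agents have a belief other than $\pi$. Since $A(\pi)=0$, we have $0\le\Phi_t\le(t+1)\|A\|$ and $\Phi_0=A^+(p)$.

Let $E_t$ denote expectation given the past and the choice $i_t$. Apply (3) to the employed agent. The other beliefs do not move, so

$$E_t\big[r^t-g+\delta\Phi_{t+1}\big]=A(p^t(i_t))+\delta\sum_{j\ne i_t}A^+(p^t(j))=\Phi_t-L_t.\tag{4}$$

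Multiply by $\delta^t$, take expectations, and sum over $t<T$. The terms in $\Phi$ telescope, leaving

$$E\sum_{t<T}\delta^t(r^t-g)+\delta^TE\Phi_T=A^+(p)-E\sum_{t<T}\delta^tL_t.$$

Let $T\to\infty$. Rewards are bounded, $L_t\ge0$, and $\delta^TE\Phi_T\to0$. Since $\sum_t\delta^tg=v$ and $v+A^+(p)=W(p;v)$, we obtain

$$\boxed{\,J(\sigma;p)=W(p;v)-E\sum_{t\ge0}\delta^tL_t.\,}\tag{5}$$

*Step 2. When the losses vanish.* Each $L_t$ is nonnegative. Because $A(q)$ has the sign of $m(q)-m(\pi)$, we have $L_t=0$ exactly when (2) holds at $t$.

Consider a policy of the form described in (iii), such as $\alpha^*$. The agent it employs is either untried or has just been retained, so his index is at least $m(\pi)$. Every other agent is either untried or was dismissed with an index of at most $m(\pi)$, which has not changed since. Thus (2) always holds.

By (5), such a policy has worth $W(p;v)$, and no strategy has more. This proves (i), since $W(\pi;v)=v+A^+(\pi)=v$, and it proves sufficiency in (iii). It also shows that a strategy is optimal exactly when every $L_t$ vanishes almost surely, which is (ii). Finally, a policy that violates the condition in (iii) at some $p$ violates (2) at date 0 when started from $p$, and so is not optimal. QED

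The proof can be read as bookkeeping. The principal pays a wage $g$ each period, set so that the option to employ an untried agent is worth zero. The option on an agent with belief $q$ is then worth $A^+(q)$, and $\Phi_t$ is the value of all her options. She loses $A^-$ by employing someone who is not worth the wage. She loses the interest $(1-\delta)A^+$ on each option left idle. Because a challenger is always available, she can avoid both losses forever.

Part (iii) contains Theorems 0 and 3 of Banks and Sundaram, and the existence statement of their Theorem 1. The rest of their Theorem 1 follows from (i), equation (1), and footnote 2: $V$ is continuous and satisfies

$$V=\max\{V(\pi),\,R+\delta HV\}.$$

When $m(p)=m(\pi)$, both actions are optimal. Their Theorem 3 breaks this tie for the incumbent and their Theorem 4 for the challenger, and part (iii) covers both conventions.

## 4. Why is myopia optimal with two types?

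The next result contains Theorems 2 and 4 of Banks and Sundaram (1990); see also Banks and Sundaram (1992b), where the two-type index is shown to be strictly increasing. The proof cancels the denominator in Bayes' rule, a standard device for partially observed processes (cf. Smallwood and Sondik (1973)).

**Theorem 2.** *In the model of Section 2, $V$ is convex. If $K=2$, then $m(p)-m(\pi)$, $p_1-\pi_1$, and $R(p)-R(\pi)$ have the same sign. In that case the myopic policy, which retains the incumbent exactly when $R(p)>R(\pi)$, is optimal, and it is the only optimal stationary policy apart from the choice at $p=\pi$.*

**Proof.** Extend $A$ to $\mathbb R^K_+$ by setting $A(cp)=cA(p)$ for $c\ge0$ and $p\in S$. Then (3) becomes

$$A(x)=\sum_kx_k(R_k-g)+\delta\int A^+\big(x_1f_1(r),\ldots,x_Kf_K(r)\big)\,dr.\tag{6}$$

Evaluating (3) at $\pi$ gives $g\ge R(\pi)>R_K$, so the coefficient of $x_K$ in the sum is negative.

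Iterate the right side of (6), starting from the zero function. The iterates are positively homogeneous. They converge pointwise to $A$, because on $S$ they are the iterates of the contraction $w\mapsto R-g+\delta Hw^+$. By induction, each iterate is convex, and is nonincreasing in $x_K$. The same is therefore true of $A$. Hence $V=v+A^+$ is convex, and (6) shows that $A$ is *strictly* decreasing in $x_K$.

Now let $K=2$ and put $x=(p_1/\pi_1)\pi$. Then $A(x)=0$ and $x_1=p_1$. So $A(p)$, and with it $m(p)-m(\pi)$, has the sign of

$$x_2-p_2=\frac{p_1-\pi_1}{\pi_1}.$$

This is also the sign of $R(p)-R(\pi)=(p_1-\pi_1)(R_1-R_2)$. Theorem 1(iii) completes the proof. QED

## 5. Extensions and limitations

The proofs of the Lemma and Theorem 1 use nothing about Bayes' rule beyond the fact that $H$ is a Markov transition operator. They therefore apply unchanged to agents whose observed states follow a common Markov chain on any measurable space, provided that rewards are bounded, idle agents do not change state, and all challengers start in the same state.

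The argument also covers a principal who starts with only untried agents, employs $n$ distinct agents each period, and receives the sum of their rewards. In $L_t$, sum $A^-$ over the employed agents and $(1-\delta)A^+$ over the idle ones. Applying (3) to each employed agent gives (4) with $r^t-g$ replaced by the total reward minus $ng$, and now $\Phi_t\le nt\|A\|$. The worth of any strategy is therefore

$$n\,m(\pi)-E\sum_{t\ge0}\delta^tL_t.$$

Using $\alpha^*$ separately in each of the $n$ posts makes every loss zero, and so is optimal. For the present model, this recovers the index rule of Bergemann and Välimäki (2001) in the case without switching costs.

The argument does not prove the general Gittins index theorem. If two agents compete for one post and both start with an index above $m(\pi)$, one of them must wait, and the losses cannot all vanish. The proof is short because the model begins with at most one such agent and the index rule never creates a second. Nor does the argument cover the variant with unknown $\pi$ in Section 6 of Banks and Sundaram (1990), where beliefs about idle agents change and (4) fails.
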